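\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Sharp limits on posterior propriety for generalized linear mixed models under Laplace approximation and adaptive quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditions for posterior propriety in generalized linear mixed models concern the exact likelihood, which is often replaced by $k$-point adaptive Gauss--Hermite quadrature ($k=1$ is the Laplace approximation). We determine how far the conditions of Rao and Roy extend to the resulting posteriors, for logistic and Poisson models with a flat prior on the $p$ regression coefficients. For gamma priors on the precisions, their bound $p/2$ on the shape parameters becomes $p/2-1/4$, and both bounds are sharp for binary data. For power priors, when every variance component enters every observation, their theorem remains true for odd $k$ if and only if the shape parameters sum to at least $-1/2$. For the random intercept logistic model, with overlap within clusters and cluster-level covariates in general position, we find the tail exponent of the approximate integrated likelihood. It depends on $k$ only through its parity. In this model even rules preserve propriety, while no odd rule does. For pairs with a proportional number of Gaussian covariates independent of the responses, and not too many concordant pairs, we locate a phase transition. Beyond it, under any fixed prior with a polynomial tail for the standard deviation, with probability tending to one the exact posterior is proper and every odd rule gives an improper one.
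\end{abstract}

\noindent{\it Keywords: Adaptive Gauss--Hermite quadrature, Bayesian GLMMs, Improper posterior, Laplace approximation, Phase transition, Variance component}

\section{Introduction}

Generalized linear mixed models (GLMMs) are a standard tool for grouped binary and count data. A Bayesian analysis often combines a flat prior on the regression coefficients with diffuse priors on the variance components. The posterior may then be improper, and the output of a sampler need not reveal this \citep{HC}. Propriety therefore has to be proved.

Let $X$ and $Z$ be the $n\times p$ and $n\times q$ design matrices of the fixed effects $\beta$ and the random effects $u$. Conditions for propriety have been given by \citet{NM}, \citet{NK}, \citet{CSX}, \citet{MM} and \citet{WR}, among others. \citet{RR} give two conditions that can be checked by linear programming. For gamma priors on the precisions they require shape parameters above $p/2$ and assume nothing about $Z$. For power priors they require the data to overlap with respect to $(X,Z)$, and the admissible range of priors grows with the number of random effects.

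All of these results are about the exact likelihood, which is an integral over $u$. This integral is commonly replaced by its Laplace approximation or by adaptive Gauss--Hermite quadrature \citep{LP,PB,lme4}, and the approximation is also used to form posteriors \citep{MK,LMS}. Its accuracy has been studied numerically by \citet{Joe}, and asymptotically, for growing clusters, by \citet{Ogden} and \citet{SB}. \citet{Her} notes that the Laplace error for a single binary observation grows with the variance. A recent preprint \citep{flat} shows that a flat mode can make adaptive quadrature produce a spurious likelihood peak, in models whose conditional likelihood is not log-concave. Propriety is a different question, since it depends on the approximation when $\beta$ and the variances diverge together for fixed data. We know of no earlier work that decides whether these approximations preserve it.

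We show that they do not, even in the log-concave logistic and Poisson models, and we find the sharp forms of the two conditions of \citet{RR} under quadrature. The main mechanism is the following. Let $\sigma$ be the standard deviation of a random intercept, and let $\beta$ be of order $\log\sigma$. If the linear predictor ranks the successes of a cluster above its failures, the integrand has a plateau whose width is of order $\log\sigma$. The curvature at the mode can be almost entirely that of the normal density, and a rule with a node there then credits the plateau with a width of order $\sigma$. A cluster that is ranked wrongly costs only a power of $\sigma$. The balance between these gains and costs is a linear program. Gauss--Hermite rules have a node at the mode exactly when their order is odd, so the outcome depends on the parity of the order and not on its size.

Section~\ref{sec:gen} treats general designs. Section~\ref{sec:tail} gives the tail exponents for the random intercept logistic model, and Section~\ref{sec:phase} gives the phase transition for random designs. One-way and two-way examples are in Section~\ref{sec:ex}, and Section~\ref{sec:disc} discusses what remains open. The Appendix contains the proofs.

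\section{Sufficient conditions under quadrature and their sharpness}
\label{sec:gen}

Put $\eta=X\beta+Zu$. Given $(\beta,u)$, the responses $y_i$ are independent. They are either Bernoulli with means $\mu_i=F(\eta_i)$, where $F$ is the logistic distribution function, or Poisson with means $\mu_i=e^{\eta_i}$. Binomial counts can be split into binary responses, which changes all likelihoods by a constant factor. Write $w_i$ for the conditional variance of the $i$th response, $P_i$ for the conditional probability of its observed value, and $P=\prod_iP_i$.

The vector $u$ consists of independent blocks $u_j\sim N(0,\sigma_j^2I_{q_j})$, $j=1,\dots,r$, and $\Sigma$ denotes its covariance matrix. The prior on $\beta$ is flat throughout. In this section the precisions $\tau_j=\sigma_j^{-2}$ have independent priors $\tau_j^{a_j-1}e^{-b_j\tau_j}$, so that
\[
\pi(\sigma)\propto\prod_{j=1}^r\sigma_j^{-2a_j-1}\exp(-b_j/\sigma_j^2).
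\]

The likelihood is $L(\beta,\sigma)=\det(2\pi\Sigma)^{-1/2}\int f(u)\,du$, where $f(u)=P\exp(-u^\top\Sigma^{-1}u/2)$. The function $f$ is strictly log-concave, and its mode $\hat u$ satisfies
\begin{equation}\label{eq:score}
\hat u=\Sigma Z^\top(y-\mu).
\end{equation}
Evaluate $W=\mathrm{diag}(w_i)$ at $\hat u$. Let $S$ be the lower Cholesky factor of $(\Sigma^{-1}+Z^\top WZ)^{-1}$, and put $\Delta=\det(I+\Sigma^{1/2}Z^\top WZ\Sigma^{1/2})$. The $k$-point adaptive approximation is
\[
L_k(\beta,\sigma)=\Delta^{-1/2}\sum_\xi\omega_\xi\,e^{\|\xi\|^2/2}f(\hat u+S\xi),
\]
where $\xi$ and $\omega_\xi>0$ are the nodes and weights of the product $k$-point Gauss--Hermite rule for $N(0,I_q)$. In particular, $L_1=f(\hat u)\Delta^{-1/2}$ is the Laplace approximation. We call $L\pi$ the \emph{exact posterior} and $L_k\pi$ the \emph{$k$-point posterior}, and we set
\[
m(\sigma)=\int L(\beta,\sigma)\,d\beta,\qquad m_k(\sigma)=\int L_k(\beta,\sigma)\,d\beta .
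\]
The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the data and on $k$, but not on $\beta$ or $\sigma$. We write $A\asymp B$ for $cB\le A\le CB$, and $x^\pm=\max(\pm x,0)$.

\begin{lemma}\label{lem:parity}
For every $k$, $L_k\le CL_1$. If $k$ is odd, then $L_k\asymp L_1$. If $k$ is even and each row of $Z$ has at most one nonzero entry, then $L_k\le CL$.
\end{lemma}

Thus in a one-way model an even rule preserves propriety under every prior.

Let $\bar y=1$ for binary data. For Poisson data let $\bar y=\max_iy_i$, which we assume is positive. Define the subadditive, positively homogeneous function
\[
h(\eta)=\sum_{i:\,y_i<\bar y}\eta_i^++\sum_{i:\,y_i>0}\eta_i^- .
\]
Checking each factor of $P$ gives
\begin{equation}\label{eq:hinge}
P\le Ce^{-h(\eta)}\ \text{ in both families},\qquad 2^{-n}e^{-h(\eta)}\le P\le e^{-h(\eta)}\ \text{ for binary data}.
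\end{equation}
We say that a matrix $A$ with $n$ rows \emph{overlaps} if $h(A\theta)>0$ for all $\theta\ne0$. In that case $h(A\theta)\ge c\|\theta\|$. Let $A^*$ contain the $i$th row of $A$ whenever $y_i<\bar y$, and its negative whenever $y_i>0$. By Stiemke's lemma, $A$ overlaps exactly when it has full column rank and $e^\top A^*=0$ for some vector $e>0$. This is the form used by \citet{RR}. For our two families, their Theorems 1 and 2 and Lemmas 1 and 2 state that the exact posterior is proper under either of these conditions:
\begin{enumerate}
\item[(R1)] $X$ overlaps, and $b_j>0$ and $a_j>p/2$ for all $j$;
\item[(R2)] $(X,Z)$ overlaps, and $b_j=0$ and $-q_j/2<a_j<0$ for all $j$.
\end{enumerate}

\subsection{Gamma priors}

\begin{theorem}\label{thm:gamma}
Let $p\ge1$. For binary or Poisson data, suppose that
\begin{enumerate}
\item $X$ overlaps;
\item $b_j>0$ and $a_j>p/2-1/4$ for $j=1,\dots,r$.
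\end{enumerate}
Then the $k$-point posterior is proper for every $Z$ and every $k$.

For each $p$ there are binary data with $r=q=1$, satisfying condition 1, with the following property. For $b_1>0$, the exact posterior is proper if and only if $a_1>p/2$, and each $k$-point posterior is proper if and only if $a_1>p/2-1/4$.
\end{theorem}

\begin{remark}
The constant in (R1) therefore cannot be lowered for binary data. For $p/2-1/4<a_1\le p/2$, quadrature of every order conceals the impropriety of the exact posterior in this example.
\end{remark}

\subsection{Power priors}

Condition (R2) does not survive quadrature in general.

\begin{theorem}\label{thm:power}
For binary or Poisson data, suppose that
\begin{enumerate}
\item $(X,Z)$ overlaps;
\item $b_j=0$ and $-q_j/2<a_j<0$ for $j=1,\dots,r$;
\item every row of $Z$ has a nonzero entry in each of the $r$ blocks.
\end{enumerate}
If $\sum_ja_j\ge-1/2$, then the $k$-point posterior is proper for every $k$.

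Conversely, let $(q_j,a_j,b_j)$ satisfy condition 2, with $\sum_ja_j<-1/2$. Then in each family there are data with $p=1$, satisfying conditions 1 and 3, for which the $k$-point posterior is improper for every odd $k$.
\end{theorem}

\begin{remark}
For $r=1$ and $q\ge2$, the interval $-q/2<a_1<0$ in (R2) shrinks to $-1/2\le a_1<0$, however large $q$ is. Its endpoint is the uniform prior on $\sigma_1$ recommended by \citet{Gelman}. For $r\ge2$, uniform priors on the $\sigma_j$ lie outside the safe range.
\end{remark}

\begin{remark}\label{rem:J}
The approximate Jeffreys' prior of \citet{RR} has factors proportional to $[\sum_l\{\tau_j^{-2}-(\tau_j+c_{jl})^{-2}\}]^{1/2}$, with constants $c_{jl}\ge0$ that are not all zero. On the scale of $\sigma_j$ this density is of order $(1+\sigma_j)^{-1}$. It is bounded by a multiple of the power prior with $a_j=-1/(4r)$, so under conditions 1 and 3 it gives a proper $k$-point posterior. Section~\ref{sec:oneway} shows that without condition 1 it can give a proper exact posterior and an improper Laplace posterior.
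\end{remark}

\section{Tail exponents for the random intercept logistic model}
\label{sec:tail}

We now consider binary responses $y_{ij}$, $j=1,\dots,n_i$, in clusters $i=1,\dots,q$, with
\[
\eta_{ij}=x_i^\top\beta_1+v_{ij}^\top\beta_2+u_i,\qquad u_i\overset{iid}{\sim}N(0,\sigma^2).
\]
Here $x_i\in\R^{p_1}$ holds the cluster-level covariates, including any intercept, and $v_{ij}\in\R^{p_2}$ holds the others. Either dimension may be zero.

Put $s_i=\sum_jy_{ij}$. A cluster is \emph{mixed} if $0<s_i<n_i$, and \emph{pure} otherwise. Let $M$ be the set of mixed clusters and $N=|M|$. Let $\nu$ be the least number of pure clusters with $(2y_{i1}-1)x_i^\top\beta_1<0$, as $\beta_1$ ranges over the vectors orthogonal to no $x_i$. If $p_1=0$, put $\nu=0$. When $x_i$ is just an intercept, $\nu$ is the smaller of the numbers of all-zero and all-one clusters.

For $\theta\in\R^{p_2}$, let $T_{i,l}(\theta)$ be the sum of the $l$ largest of the numbers $v_{ij}^\top\theta$. For $i\in M$ define
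\[
D_i(\theta)=T_{i,s_i}(\theta)-\sum_jy_{ij}v_{ij}^\top\theta,\qquad
G_i(\theta)=2T_{i,s_i}(\theta)-T_{i,s_i-1}(\theta)-T_{i,s_i+1}(\theta).
\]
Both are nonnegative, Lipschitz and positively homogeneous. The first measures how badly $\theta$ ranks the responses of the cluster. The second is the gap between the values of ranks $s_i$ and $s_i+1$. Put
\begin{equation}\label{eq:V}
V=\inf_{\theta\in\R^{p_2}}\sum_{i\in M}\Big[D_i(\theta)+\big\{1-G_i(\theta)/4\big\}^+\Big].
\end{equation}
Taking $\theta=0$ shows that $V\le N$.

\begin{theorem}\label{thm:tail}
Suppose that
\begin{enumerate}
\item $N\ge\max(p_1,1)$, and any $p_1$ of the vectors $x_1,\dots,x_q$ are linearly independent;
\item $\sum_{i\in M}D_i(\theta)>0$ for every $\theta\ne0$.
\end{enumerate}
Then $m$ and $m_k$ are bounded on bounded intervals. For all large $\sigma$,
\[
m(\sigma)\asymp\sigma^{-\alpha},\qquad (\log\sigma)^{-C}\sigma^{-\alpha_k}\le m_k(\sigma)\le(\log\sigma)^{C}\sigma^{-\alpha_k},
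\]
where
\[
\alpha=N-p_1,\qquad
\alpha_k=\begin{cases}\min\{V,\ (N+V+\nu)/2-p_1\}&\text{if $k$ is odd},\\[2pt]
\min\{N,\ N+\nu/2-p_1\}&\text{if $k$ is even}.\end{cases}
\]
\end{theorem}

We say that a prior density for $\sigma$ has \emph{index} $a$ if it is integrable on bounded intervals and $\pi(\sigma)\asymp\sigma^{-2a-1}$ for large $\sigma$. A gamma prior on the precision with shape $a$ has index $a$. The half-Cauchy prior on $\sigma$ has index $1/2$, the prior of Remark~\ref{rem:J} has index $0$, and the uniform priors on $\sigma$ and $\sigma^2$ have indices $-1/2$ and $-1$. Integrating the bounds of Theorem~\ref{thm:tail} gives the next result.

\begin{corollary}\label{cor:prop}
Suppose that the conditions of Theorem~\ref{thm:tail} hold and that the prior has index $a$. The exact posterior is proper if and only if $2a+\alpha>0$. The $k$-point posterior is proper if $2a+\alpha_k>0$ and improper if $2a+\alpha_k<0$.
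\end{corollary}

\begin{remark}
Condition 2 is the absence of separation within clusters. The statement about $m$ is included for comparison. That the mixed clusters govern exact propriety is familiar from \citet{NM} and \citet{TM}. The new part is the exponent $\alpha_k$.
\end{remark}

\begin{remark}
The number $V$ is the value of a linear program with $O(n+p_2)$ variables and constraints. Indeed, the $i$th term of \eqref{eq:V} is $\max(D_i,\,1+D_i-G_i/4)$, where
\[
D_i-G_i/4=\tfrac14T_{i,s_i-1}+\tfrac12T_{i,s_i}+\tfrac14T_{i,s_i+1}-\sum_jy_{ij}v_{ij}^\top\theta ,
\]
and $T_{i,l}(\theta)=\min_t\{lt+\sum_j(v_{ij}^\top\theta-t)^+\}$.
\end{remark}

\subsection{Clusters of size two}

For a mixed pair, let $d_i$ be the vector $v_{ij}$ of the success minus that of the failure. Then $D_i=(d_i^\top\theta)^-$ and $G_i=|d_i^\top\theta|$. Define the concave function
\[
\chi(e)=\min(1,\,4e,\,4-4e)=1-4\,\dist(e,[1/4,3/4]),\qquad 0\le e\le1 .
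\]

\begin{lemma}\label{lem:dual}
If every mixed cluster is a pair, then
\[
V=\max\Big\{\sum_{i\in M}\chi(e_i):\ e\in[0,1]^N,\ \sum_{i\in M}e_id_i=0\Big\}.
\]
In particular, $V=N$ if and only if $\sum_ie_id_i=0$ for some $e>0$ with $\max_ie_i\le3\min_ie_i$.
\end{lemma}

\begin{remark}\label{rem:three}
Suppose that all clusters are mixed pairs and $p_1=0$. The overlap condition in (R2) says that the $d_i$ span $\R^{p_2}$ and that $\sum_ie_id_i=0$ for some $e>0$. It gives the exact exponent $\alpha=q$. An odd rule has the same exponent if and only if this positive vector can be chosen with all entries within a factor of three of each other.
\end{remark}

\section{A phase transition for random designs}
\label{sec:phase}

The loss of propriety is not confined to specially constructed data. Let $g\sim N(0,1)$. For $0<t\le1$ put
\[
K(t)=\sup\Big\{\frac{(\E[g\,e(g)])^2}{\E[e(g)^2]}:\ e:\R\to[0,1]\text{ measurable},\ \E\chi(e(g))\ge t\Big\},
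\]
and put $K(t)=1/2$ for $t\le0$.

\begin{theorem}\label{thm:phase}
The function $K$ is continuous and nonincreasing, and $K(t)<1/2$ for $t>0$. In the model of Section~\ref{sec:tail}, suppose that
\begin{enumerate}
\item all clusters are pairs, the responses are fixed, and $N\to\infty$;
\item the entries of all the $x_i$ and $v_{ij}$ are independent standard normal variables;
\item $p_1/N\to\kappa_1\in(0,1)$ and $p_2/N\to\kappa_2\in(0,1/2)$;
\item the prior has a fixed index $a\in\R$.
\end{enumerate}
Then there is $\delta>0$, depending only on $(\kappa_1,\kappa_2)$, such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] The exact posterior is proper, and so is the $k$-point posterior for every even $k$.
\item[(b)] If $\kappa_2<K(2\kappa_1-1)$, then for every odd $k$ we have $\alpha_k\ge\delta N$, and the $k$-point posterior is proper.
\item[(c)] If $\kappa_2>K(2\kappa_1-1)$ and $\limsup\,(q-N)/N<2\kappa_1$, then for every odd $k$ we have $\alpha_k\le-\delta N$, and the $k$-point posterior is improper.
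\end{enumerate}
\end{theorem}

\begin{remark}
Case (c) requires $\kappa_1>1/2$, and for each such $\kappa_1$ it holds for a nonempty interval of $\kappa_2$. Its condition on the pure pairs holds if there are none. It also holds almost surely for responses generated from the model with $\beta=0$ and a small enough variance. In case (c) a gamma prior needs a shape of order $p$, as in Theorem~\ref{thm:gamma}, although every fixed shape suffices for the exact posterior.
\end{remark}

\begin{remark}
The proof also shows that $\Pr(V=N)$ tends to one or to zero according as $\kappa_2$ is below or above
\[
K(1)=1-\min_{s\ge0}\E\,\dist(g,[s,3s])^2\approx0.146 .
\]
In the setting of Remark~\ref{rem:three} with Gaussian covariates, odd rules thus have the wrong exponent below about $6.8$ pairs per covariate, whereas overlap is lost only below $2$. We use conic geometry in the way that \citet{CS} do for separation in logistic regression.
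\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{One-way models}
\label{sec:oneway}

Take $q\ge4$ mixed pairs and one covariate that varies within pairs, with $d_1=\dots=d_{q-1}=1$ and $d_q=-1/4$. Condition 2 of Theorem~\ref{thm:tail} holds and $\nu=0$. The choice $\theta=4$ in \eqref{eq:V} gives $V\le7/4$. In Lemma~\ref{lem:dual}, the choice $e_1=3/16$, $e_q=3/4$ and $e_i=0$ otherwise gives $V\ge7/4$. Hence $V=7/4$.

First let the only cluster-level covariate be an intercept. Then $\alpha=q-1$. Even rules reproduce this exponent, but $\alpha_k=7/4$ for every odd $k$ and every $q$. Under the uniform prior on $\sigma^2$, the exact posterior is proper, and the $k$-point posterior is alternately improper and proper for $k=1,2,3,\dots$. Under the uniform prior on $\sigma$, the exact posterior moments of $\sigma$ are finite for all positive orders below $q-2$, while every odd rule gives an infinite mean.

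Next take $q=10$ and $x_i=(1,i,\dots,i^6)^\top$. Then $\alpha=3$, and $\alpha_k=-9/8$ for odd $k$. For every prior of index $a\in(-3/2,9/16)$, the exact posterior is proper and all odd rules give improper posteriors. This range includes the approximate Jeffreys' prior, the half-Cauchy prior and the proper gamma priors with shape at most $1/2$.

The error can also have the opposite sign. Take an intercept-only model with two mixed, two all-zero and two all-one clusters. Then $\alpha=1$ and $\alpha_k=2$ for every $k$. Under the uniform prior on $\sigma$, the exact posterior is improper and every $k$-point posterior is proper.

\subsection{A two-way model}

The failure in Theorem~\ref{thm:power} also occurs with ordinary crossed random intercepts. Each cell $(i,j)$ of a $q_1\times q_2$ layout contains one success and one failure. Their linear predictors are $t_{ij}+d_{ij}\beta_1$ and $t_{ij}-d_{ij}\beta_1$, respectively, where $t_{ij}=\beta_0+u_{1i}+u_{2j}$. Let $d_{11}=-1/4$, and let $d_{ij}=1$ in all other cells.

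\begin{proposition}\label{prop:two}
In this logistic model let $q_1,q_2\ge3$, and place uniform priors on $\sigma_1$ and $\sigma_2$. Then the exact posterior is proper, and the $k$-point posterior is improper for every odd $k$.
\end{proposition}

\section{Discussion}
\label{sec:disc}

A proof that the exact posterior is proper does not cover a posterior formed with the Laplace approximation or adaptive quadrature. Theorems~\ref{thm:gamma} and~\ref{thm:power} give conditions that do. In one-way models an even number of nodes is enough to preserve propriety, although no number of nodes is guaranteed to preserve impropriety.

Several questions remain. Corollary~\ref{cor:prop} does not decide the boundary case $2a+\alpha_k=0$, where logarithmic factors matter. We have not found the tail exponents for crossed designs, nor decided whether even rules preserve propriety there. Our constants depend on the data and on $k$, so the wrong tail may take over only at values of $\sigma$ that a sampler seldom visits. Finally, we approximate only the integral over $u$. Methods that place $\beta$ inside the Laplace approximation, such as that of \citet{RMC}, need a separate analysis.

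\bigskip
\noindent{\Large\bf Appendix: Proofs}
\medskip

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
The first claim holds because $f\le f(\hat u)$. For odd $k$ the origin is a node, so $L_k\ge\omega_0L_1$. Under the hypothesis of the last claim, $S$ is diagonal and $f$, $L$ and $L_k$ factor over the coordinates of $u$. We may therefore take $q=1$, in which case $\Delta^{-1/2}=S/\sigma$. Since $f$ is monotone on each side of $\hat u$, we have $|S\xi|f(\hat u+S\xi)\le\int f$. An even rule has no node at zero, so
\[
L_k\le\sqrt{2\pi}\,L\sum_\xi\omega_\xi e^{\xi^2/2}/|\xi| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Evaluate all quantities at $\hat u$, and put $\bar\sigma=1+\max_j\sigma_j$. Let $z_i^\top$ be the $i$th row of $Z$. Since $\det(I+A)\ge1+\mathrm{tr}A$ for positive semidefinite $A$,
\begin{equation}\label{eq:trace}
\Delta\ge1+\sum_iw_i\,z_i^\top\Sigma z_i .
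\end{equation}
We claim that $|y_i-\mu_i|\le Cw_i/P_i$. For binary data, $|y_i-\mu_i|=w_i/P_i$. For a zero count, $|y_i-\mu_i|=w_i$. For a positive count, $P_i\le\min(1,w_i)$, so $|y_i-\mu_i|\le(y_i+1)w_i/P_i$. This proves the claim.

Each entry of $Z$ satisfies $|z_{il}|\le Cz_{il}^2$, so $\|\Sigma z_i\|\le Cz_i^\top\Sigma z_i$. By \eqref{eq:score}, $P\|\hat u\|\le C\sum_iw_iz_i^\top\Sigma z_i$, and \eqref{eq:trace} gives $\Delta\ge cP(1+\|\hat u\|)$. With $h=h(X\beta+Z\hat u)$, it follows from \eqref{eq:hinge} that
\[
L_1\le Ce^{-h/2}(1+\|\hat u\|)^{-1/2}\exp\{-\|\hat u\|^2/(2\bar\sigma^2)\}.
\]
By overlap and subadditivity, $c\|\beta\|\le h(X\beta)\le h+C\|\hat u\|$. Hence
\[
1+\|\beta\|\le C(1+h)(1+\|\hat u\|),\qquad \|\beta\|/\bar\sigma\le C(1+h+\|\hat u\|^2/\bar\sigma^2).
\]
Therefore $L_1\le C(1+\|\beta\|)^{-1/2}e^{-c\|\beta\|/\bar\sigma}$, and Lemma~\ref{lem:parity} gives $m_k\le C\bar\sigma^{p-1/2}$. This has finite prior expectation under condition 2.

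For the example take $n=p+1$ and all $y_i=1$. Let $\eta_i=\beta_i$ for $i\le p$, and let $\eta_n=u-T$, where $T=\sum_i\beta_i$. Then $X$ overlaps. Let $\sigma\ge1$ and $\beta\in[0,\sigma]^p$. For $u\ge T$ we have $P\ge2^{-n}$, and $T\le p\sigma$. Thus $L\ge c$ and $m\ge c\sigma^p$. The exact posterior is therefore improper for $a_1\le p/2$, and by (R1) it is proper otherwise.

On the same set of $\beta$ we have $f(\hat u)\ge f(T)\ge c$. Hence $P\ge c$ at $\hat u$, and $|\hat u|\le C\sigma$. By \eqref{eq:score},
\[
\Delta\le1+\sigma^2(1-\mu_n)=1+\hat u\le C\sigma .
\]
Every rule has a node $\xi\ge0$. Since $P$ increases in $u$ and $S\le\sigma$, we get $f(\hat u+S\xi)\ge c$. So $m_k\ge c\sigma^{p-1/2}$, and the $k$-point posterior is improper for $a_1\le p/2-1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Keep the notation of the preceding proof, and put $\theta=(\beta,\hat u)$. By condition 1 and \eqref{eq:hinge}, $P\le Ce^{-c\|\theta\|}$. We bound $\Delta$ from below in two ways.

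First, some observation has $w_i\ge P_i/2$. For Poisson data any positive count will do. For binary data some $P_i$ is at most $1/2$, since otherwise $h(\eta)=0$ with $\eta\ne0$; for this observation $w_i=P_i(1-P_i)\ge P_i/2$. By \eqref{eq:trace} and condition 3, $\Delta\ge cP\bar\sigma^2$.

Second, $w_i\ge ce^{-C\|\theta\|}$ for every $i$, and $Z$ has full column rank. Hence
\[
\Delta\ge\prod_j\big(1+ce^{-C\|\theta\|}\sigma_j^2\big)^{q_j}\ge ce^{-C\|\theta\|}\prod_j(1+\sigma_j)^{2q_j}.
\]
Taking the geometric mean of the two bounds, with weights $1-\epsilon$ and $\epsilon$, gives
\[
L_1\le P\Delta^{-1/2}\le CP^{1/2}e^{C\epsilon\|\theta\|}\,\bar\sigma^{-(1-\epsilon)}\prod_j(1+\sigma_j)^{-\epsilon q_j}.
\]
Fix $\epsilon>0$ so small that $P^{1/2}e^{C\epsilon\|\theta\|}\le Ce^{-c\|\beta\|}$. If $\sum_ja_j\ge-1/2$, then $\bar\sigma^{-1}\le\prod_j(1+\sigma_j)^{2a_j}$, so
\[
m_k(\sigma)\le C\prod_j(1+\sigma_j)^{2a_j-\epsilon(2a_j+q_j)} .
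\]
This is integrable against $\prod_j\sigma_j^{-2a_j-1}$, because $a_j<0$ and $2a_j+q_j>0$.

For the converse, note that $q>-2\sum_ja_j>1$. Choose $\epsilon\in(0,1]$ with $1+3\epsilon\le-2\sum_ja_j$, and a basis $\zeta_1,\dots,\zeta_q$ of $\R^q$ with no zero entries. Take $q$ pairs of observations. For $l<q$, the $l$th pair has linear predictors $-\beta\pm\zeta_l^\top u$ and both responses $0$. The last pair has linear predictors $-\epsilon\beta\pm\zeta_q^\top u$ and both responses $1$. Condition 3 holds. If $h(\eta)=0$, then $|\zeta_l^\top u|\le\beta$ for $l<q$ and $|\zeta_q^\top u|\le-\epsilon\beta$. This forces $\beta=0$ and $u=0$, so condition 1 holds.

The function $f$ is even, so $\hat u=0$. Let $t\ge1$, $\sigma\in[t,2t)^r$ and $0\le\beta-2\log t\le1$. In both families $P\ge ct^{-4\epsilon}$. The common variance $w_{(l)}$ in the $l$th pair is at most $t^{-2}$ for $l<q$, and at most $t^{-2\epsilon}$ for $l=q$. By the identity $\det(I+AB)=\det(I+BA)$ and Hadamard's inequality,
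\begin{equation}\label{eq:had}
\Delta\le\prod_l\big(1+2w_{(l)}\zeta_l^\top\Sigma\zeta_l\big)\le Ct^{2-2\epsilon}.
\end{equation}
For odd $k$ we therefore have $m_k\ge ct^{-1-3\epsilon}$ on the box $[t,2t)^r$. The prior mass of this box is a constant times $t^{-2\sum_ja_j}$. Each of the disjoint boxes with $t=1,2,4,\dots$ thus contributes at least $c$ to $\int m_k\pi$.
\end{proof}

In the model of Section~\ref{sec:tail}, the quantities $f$, $\Delta$, $L$ and $L_k$ are products over clusters. We denote their factors by $f_i$, $\Delta_i=1+\sigma^2\sum_jw_{ij}$, $L^{(i)}$ and $L_k^{(i)}$. The matrix $S$ is diagonal with entries $S_i=\sigma\Delta_i^{-1/2}$. For a mixed cluster put $\rho_i(\beta_1)=|x_i^\top\beta_1|$. For a pure cluster put $\rho_i(\beta_1)=\{(2y_{i1}-1)x_i^\top\beta_1\}^-$, $D_i=0$ and $G_i=\infty$. Write $\ell=\log\sigma$.

\begin{lemma}\label{lem:cluster}
Fix $R>0$, and let $\mathcal R=\{\beta:\|\beta_1\|\le R\sigma\ell,\ \|\beta_2\|\le R\ell\}$. For all large $\sigma$, all $\beta\in\mathcal R$ and every cluster,
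\[
\Delta_i\asymp1+\sigma^2e^{-G_i(\beta_2)/2}+|\hat u_i|,\qquad \big||\hat u_i|-\rho_i(\beta_1)\big|\le C\ell,\qquad f_i(\hat u_i)\le e^{-D_i(\beta_2)} .
\]
If also $\|\beta_1\|\le R\sigma$, then $|\hat u_i|\le C\sigma$ and $f_i(\hat u_i)\ge ce^{-D_i(\beta_2)}$. The constants may depend on $R$.
\end{lemma}

\begin{proof}
Drop the index $i$. Put $t=x^\top\beta_1$ and $o_j=v_j^\top\beta_2$, so that $|o_j|\le C\ell$. Label the observations so that $o_1\ge\dots\ge o_n$. For every $u$,
\[
h=\sum_j(\eta_j^+-y_j\eta_j)\ge\sum_{j\le s}\eta_j-\sum_jy_j\eta_j=D,
\]
with equality at $u=-t-o_{\max(s,1)}$. By \eqref{eq:hinge},
\[
2^{-n}\exp\Big\{-D-\frac{(|t|+C\ell)^2}{2\sigma^2}\Big\}\le f(\hat u)\le\exp\Big\{-D-\frac{\hat u^2}{2\sigma^2}\Big\}.
\]
This gives both bounds on $f(\hat u)$, and it gives $|\hat u|\le|t|+C\sigma$. In particular, $\epsilon=\hat u/\sigma^2$ satisfies $|\epsilon|\le1/2$ on $\mathcal R$ for large $\sigma$.

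Equation \eqref{eq:score} reads $A-B=\epsilon$, where $A=\sum_{j\le s}(1-\mu_j)$ and $B=\sum_{j>s}\mu_j$. If $s\ge1$, then $1-\mu_s\le A\le B+1/2\le n\mu_s+1/2$. This and the symmetric argument give
\begin{equation}\label{eq:mid}
\mu_s\ge\frac1{2n+2}\ \text{ if }s\ge1,\qquad 1-\mu_{s+1}\ge\frac1{2n+2}\ \text{ if }s<n .
\end{equation}
Hence $w_j\asymp1-\mu_j$ for $j\le s$ and $w_j\asymp\mu_j$ for $j>s$. It follows that
\[
\sum_jw_j\asymp A+B=(\epsilon^2+4AB)^{1/2}.
\]
In a pure cluster $AB=0$. In a mixed cluster, by \eqref{eq:mid},
\[
AB\asymp(1-\mu_s)\mu_{s+1}=e^{-G}\mu_s(1-\mu_{s+1})\asymp e^{-G}.
\]
This proves the estimate of $\Delta$.

By \eqref{eq:mid} again, $t+\hat u\ge-C\ell$ if $s\ge1$, and $t+\hat u\le C\ell$ if $s<n$. This gives the estimate of $|\hat u|$ for a mixed cluster. If $s=n$, then $\hat u=\sigma^2A>0$, so $\hat u\ge t^--C\ell$. Also, either $\hat u\le1$ or $\sigma^{-2}\le A\le ne^{C\ell-t-\hat u}$, and in both cases $\hat u\le t^-+C\ell$. The case $s=0$ is symmetric.
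\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
For $\theta\in\R^{p_2}$ and $0\le\gamma\le1$, define
\[
\Lambda(\theta,\gamma)=\sum_{i\in M}\Big[D_i(\theta)+\max\{1-G_i(\theta)/4,\ \gamma/2\}\Big]-\gamma(p_1-\nu/2).
\]
By condition 2, $\Lambda\to\infty$ as $\|\theta\|\to\infty$, so the minima below are attained. If $\theta$ is replaced by $(1-\gamma/2)\theta$, the $i$th term of the sum becomes
\[
\gamma/2+(1-\gamma/2)\big[D_i(\theta)+\{1-G_i(\theta)/4\}^+\big].
\]
Thus $\min_\theta\Lambda(\theta,\gamma)=\gamma N/2+(1-\gamma/2)V-\gamma(p_1-\nu/2)$. This is affine in $\gamma$, and so is $\Lambda(0,\gamma)=N-\gamma(p_1-\nu/2)$. Consequently
\begin{equation}\label{eq:Lam}
\alpha_k=\min_{\theta,\gamma}\Lambda(\theta,\gamma)\ \text{ for odd }k,\qquad \alpha_k=\min_\gamma\Lambda(0,\gamma)\ \text{ for even }k .
\end{equation}

\emph{Step 1: the exact likelihood.} Put $t_i=x_i^\top\beta_1+u_i$ and $t_M=(t_i)_{i\in M}$. The contribution of the mixed clusters to $h$ is a continuous, positively homogeneous function of $(\beta_2,t_M)$, and it is at least $\sum_{i\in M}D_i(\beta_2)$. If it vanishes, then $\beta_2=0$ by condition 2. Then also $t_M=0$, because each of these clusters contains both responses. Hence
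\begin{equation}\label{eq:P}
P\le\exp\{-c\|\beta_2\|-c\|t_M\|\}.
\end{equation}
By condition 1, the matrix $X_M$ with rows $x_i^\top$, $i\in M$, has full column rank. So $\int P\,d\beta\le C$ for every $u$, and $m$ is bounded. Moreover, the integral over $\beta_1$ of the $N(X_M\beta_1,\sigma^2I_N)$ density at any point $t_M$ is at most $C\sigma^{p_1-N}$. Integrating \eqref{eq:P} over $(\beta_2,t_M)$ gives $m\le C\sigma^{p_1-N}$.

For the reverse bound, let $\sigma\ge1$, $\|\beta_1\|\le\sigma$ and $\|\beta_2\|\le1$. Consider the event that $|t_i|\le1$ in every mixed cluster and $(2y_{i1}-1)t_i\ge0$ in every pure cluster. It has probability at least $c\sigma^{-N}$, and $P\ge c$ on it. So $m\ge c\sigma^{p_1-N}$.

\emph{Step 2: truncation.} We have $\|\beta_1\|\le C(\|t_M\|+\|u\|)$. With \eqref{eq:P}, this gives
\[
L_k\le Cf(\hat u)\le C\exp\{-c\|\beta_2\|-c\|\beta_1\|/(1+\sigma)\}.
\]
Thus $m_k$ is bounded on bounded intervals. For large $\sigma$, the complement of $\mathcal R$ contributes at most $C\sigma^{p_1-cR}$ to $m_k$, where $c$ does not depend on $R$. We take $R$ so large that this is at most $C\sigma^{-\alpha_k}$.

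\emph{Step 3: upper bounds.} Let $\beta\in\mathcal R$. Write $\beta_2=\ell\theta$ and $H_i=1+\sigma^{2-G_i(\theta)/2}$, so that $H_i=1$ for pure clusters. By Lemmas~\ref{lem:parity} and~\ref{lem:cluster},
\begin{equation}\label{eq:up}
L_k^{(i)}\le\ell^C\sigma^{-D_i(\theta)}\{H_i+\rho_i(\beta_1)\}^{-1/2}.
\end{equation}
The integral of $L_k$ over $\|\beta_1\|\le1$ is therefore at most $\ell^C\sigma^{-\Lambda(\theta,0)}$.

If $p_1\ge1$, cover the remaining values of $\beta_1$ by $O(\ell)$ shells $t\Omega$, where $\Omega=\{z:1\le\|z\|\le2\}$ and $t=1,2,4,\dots$ is at most $R\sigma\ell$. For $z\in\Omega$ we have $H_i+t|x_i^\top z|\ge c(H_i+t)|x_i^\top z|$. For almost every $z$, at least $\nu$ pure clusters have $\rho_i(z)=|x_i^\top z|$. Hence
\[
\int_{t\Omega}\prod_{i=1}^q\{H_i+\rho_i(\beta_1)\}^{-1/2}d\beta_1
\le Ct^{p_1-\nu/2}\prod_{i\in M}(H_i+t)^{-1/2}\int_\Omega\prod_{i=1}^q|x_i^\top z|^{-1/2}dz .
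\]
The last integral is finite. Indeed, by condition 1, the forms $x_i^\top z$ that vanish at a given point of $\Omega$ are linearly independent, so they can be used as coordinates near that point.

Define $\gamma\in[0,1]$ by $\sigma^\gamma=\min(t,\sigma)$. The part of the shell that lies in $\mathcal R$ then contributes at most $\ell^C\sigma^{-\Lambda(\theta,\gamma)}$. Sum over the shells and integrate over $\|\beta_2\|\le R\ell$. By \eqref{eq:Lam}, this gives $m_k\le\ell^C\sigma^{-\alpha_k}$ for odd $k$.

Now let $k$ be even. A mixed cluster contributes at least $(|t_i|-C\ell)^+$ to $h$, so Lemma~\ref{lem:parity} gives $L_k^{(i)}\le CL^{(i)}\le C\ell/\sigma$. Use this bound for the mixed clusters and \eqref{eq:up} for the pure ones. The same calculation then yields $\Lambda(0,\gamma)$ in place of $\Lambda(\theta,\gamma)$, as required.

\emph{Step 4: lower bounds.} Let $(\theta,\gamma)$ attain the minimum in \eqref{eq:Lam}, with $\theta=0$ if $k$ is even. Choose a nonempty bounded open set $U\subset\R^{p_1}$ on which exactly $\nu$ pure clusters have $\rho_i>0$. Consider the set
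\[
\{\beta:\ \beta_1\in\sigma^\gamma U,\ \|\beta_2-\ell\theta\|\le1\}.
\]
Its volume is $c\sigma^{\gamma p_1}$, and all the conclusions of Lemma~\ref{lem:cluster} hold on it if $R$ is large enough. For a mixed cluster they give
\[
L_1^{(i)}\ge\ell^{-C}\sigma^{-D_i(\theta)}\big(\sigma^{2-G_i(\theta)/2}+\sigma^\gamma\big)^{-1/2}.
\]
For the $\nu$ pure clusters with $\rho_i>0$ they give $L_1^{(i)}\ge\ell^{-C}\sigma^{-\gamma/2}$, and for the other pure clusters $L_1^{(i)}\ge\ell^{-C}$. The integral of $L_1$ over the set is thus at least $\ell^{-C}\sigma^{-\Lambda(\theta,\gamma)}$. By Lemma~\ref{lem:parity}, this settles odd $k$.

For even $k$ it suffices to find, for each cluster, a node $\xi$ with $f_i(\hat u_i+S_i\xi)\ge cf_i(\hat u_i)$. In a mixed cluster $G_i(\beta_2)\le C$, because $\theta=0$, so $S_i\le C$ by Lemma~\ref{lem:cluster}. Since $(\log f_i)'(\hat u_i)=0$ and $(\log f_i)''\ge-n_i-1$, every node will do. In a pure cluster, take a node on the side towards which the conditional likelihood increases. The normal factor of $f_i$ is at least $c$ there, because $|\hat u_i|\le C\sigma$ and $S_i\le\sigma$.
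\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For real $x$,
\[
x^-+(1-|x|/4)^+=\max\{0,\ 1-x/4,\ 1-3x/4,\ -x\}=\max_{0\le e\le1}\{\chi(e)-ex\},
\]
since the last maximum is attained at one of $e=0,1/4,3/4,1$. Substitute this in \eqref{eq:V}. The resulting expression is concave in $e\in[0,1]^N$ and affine in $\theta$, so the minimax theorem allows us to exchange the infimum and the maximum. The infimum over $\theta$ is $-\infty$ unless $\sum_ie_id_i=0$, which gives the formula. Finally, $V=N$ exactly when some feasible $e$ lies in $[1/4,3/4]^N$. Rescaling $e$ gives the stated criterion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
We use two published results. By \citet{Wendel}, $l$ independent standard normal vectors in $\R^d$ lie in a common half-space through the origin, open or closed, with probability $\Pr\{\mathrm{Bin}(l-1,1/2)\le d-1\}$.

For a closed convex cone $\mathcal C\subset\R^N$, let $\mathrm{sd}(\mathcal C)=\E\|\Pi_{\mathcal C}\mathbf g\|^2$, where $\Pi_{\mathcal C}$ is the projection and $\mathbf g\sim N(0,I_N)$. Fix $\epsilon\in(0,1)$ and put $\lambda=\{8N\log(4/\epsilon)\}^{1/2}$. By Theorem I and Proposition 2.4 of \citet{ALMT}, a uniformly random subspace of codimension $d$ meets $\mathcal C\setminus\{0\}$ with probability at least $1-\epsilon$ if $\mathrm{sd}(\mathcal C)\ge d+\lambda$, and with probability at most $\epsilon$ if $\mathrm{sd}(\mathcal C)\le d-\lambda$.

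\emph{Step 1: the function $K$.} Let $0<t\le1$. A feasible $e$ satisfies $\|e\|_2\ge\E e\ge t/4$. Thus $\tilde e=e/\|e\|_2$ is bounded by $4/t$, and
\[
\E[g\tilde e]\le\E[g^+\tilde e]=2^{-1/2}\big(1-\tfrac12\|\tilde e-\sqrt2\,g^+\|_2^2\big).
\]
Since $g^+$ is unbounded, the last norm is bounded away from zero. The same argument applies to $-g$, so $K(t)<1/2$. Monotonicity is now clear from the definition.

The function $\min(g^+,R)/(4R)$ is feasible for all small $t$. Letting $R\to\infty$ shows that $K(0+)=1/2$. If $t<t'\le1$, a function feasible for $t$ can be made feasible for $t'$ by moving it towards its pointwise projection on $[1/4,3/4]$. The change needed is at most $(t'-t)/4$ in $L^1$, and hence at most $(t'-t)^{1/2}/2$ in $L^2$. Together with $\|e\|_2\ge t/4$, this proves continuity. Also, $K(1)$ is the squared norm of the projection of $g$ on the cone $\bigcup_{s\ge0}\{e:s\le e\le3s\}$, which gives the formula stated after the theorem.

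\emph{Step 2: the value of $V$.} Fix $t\in(0,1]$. The set $E_t=\{e\in[0,1]^N:\sum_i\chi(e_i)\ge tN\}$ is compact and convex and omits the origin. It therefore generates a closed convex cone $\mathcal C_t$. The $d_i$ are independent $N(0,2I)$ vectors, so $\{e:\sum_ie_id_i=0\}$ is a uniformly random subspace of codimension $p_2$. By Lemma~\ref{lem:dual}, $V\ge tN$ exactly when this subspace meets $\mathcal C_t\setminus\{0\}$.

For $\varphi\in L^2(0,1)$, let $\Gamma(\varphi)$ be the supremum of $\langle\varphi,e\rangle^+/\|e\|_2$ over measurable $e:(0,1)\to[0,1]$ with $\int\chi(e)\ge t$. The functional $\Gamma$ is $1$-Lipschitz, and $\Gamma(\Phi^{-1})^2=K(t)$, where $\Phi^{-1}$ is the normal quantile function.

Let $\varphi_N$ be the empirical quantile function of the entries of $\mathbf g$. Averaging $e$ over the intervals $((l-1)/N,l/N)$ preserves $\langle\varphi_N,e\rangle$ and does not increase $\|e\|_2$. By concavity of $\chi$, it also preserves feasibility. Hence
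\[
\Gamma(\varphi_N)=N^{-1/2}\max_{e\in E_t}(\mathbf g^\top e)^+/\|e\|=N^{-1/2}\|\Pi_{\mathcal C_t}\mathbf g\| .
\]
By the Glivenko--Cantelli theorem and the convergence of the empirical second moment, $\|\varphi_N-\Phi^{-1}\|_2\to0$ in probability. Moreover, $\Gamma(\varphi_N)^2\le\|\mathbf g\|^2/N$ is uniformly integrable. So $\mathrm{sd}(\mathcal C_t)/N\to K(t)$, and therefore
\begin{equation}\label{eq:thr}
\Pr(V\ge tN)\to1\ \text{ if }\kappa_2<K(t),\qquad \Pr(V\ge tN)\to0\ \text{ if }\kappa_2>K(t).
\end{equation}

\emph{Step 3: conclusion.} Condition 1 of Theorem~\ref{thm:tail} holds almost surely for large $N$. Condition 2 fails only if the $d_i$ lie in a common half-space. By Wendel's formula and $\kappa_2<1/2$, the probability of this tends to zero. Since $\alpha=N-p_1\to\infty$, part (a) follows from Corollary~\ref{cor:prop} and Lemma~\ref{lem:parity}.

In case (b), choose $t$ with $\max(0,2\kappa_1-1)<t\le1$ and $\kappa_2<K(t)$. By \eqref{eq:thr}, with probability tending to one, every odd $k$ satisfies
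\[
\alpha_k/N\ge\min\{t,\ (1+t)/2-p_1/N\},
\]
and the right side has a positive limit.

In case (c) we have $2\kappa_1-1>0$. Choose $t$ with $0<t<2\kappa_1-1$ and $K(t)<\kappa_2$. Wendel's formula, applied to the vectors $(2y_{i1}-1)x_i$ of the $q-N$ pure pairs, gives $\Pr(\nu=0)\to1$. By \eqref{eq:thr}, with probability tending to one, every odd $k$ satisfies $\alpha_k/N\le(1+t)/2-p_1/N$, and the right side has a negative limit. Corollary~\ref{cor:prop} completes both cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The function $h$ vanishes only if $|t_{ij}|\le d_{ij}\beta_1$ in every cell. This forces $\beta_1=0$ and all $t_{ij}=0$. Let $\bar u_j$ be the mean of the entries of $u_j$. By homogeneity and the orthogonal decomposition of the array $(t_{ij})$,
\[
P\le\exp\big\{-c\big(|\beta_1|+|\beta_0+\bar u_1+\bar u_2|+\|u_1-\bar u_1\mathbf 1\|+\|u_2-\bar u_2\mathbf 1\|\big)\big\}.
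\]
Integrating over $\beta$ and then averaging over $u$ gives $m\le C\prod_{j=1}^2(1+\sigma_j)^{-(q_j-1)}$. This is integrable when $q_1,q_2\ge3$.

Now let $s\ge1$, $\sigma\in[s,2s)^2$, $|\beta_0|\le1$ and $0\le\beta_1-2\log s\le1$. The negative log-likelihood of a cell is
\[
\lambda_{ij}(t)=-\log F(d_{ij}\beta_1+t)-\log F(d_{ij}\beta_1-t),
\]
evaluated at $t=t_{ij}$. It is even and convex, so it is smallest at $t=0$. At the point $u^0$ with $u_1=-\beta_0\mathbf 1$ and $u_2=0$, all $t_{ij}$ vanish. Hence $f(\hat u)\ge f(u^0)\ge cF(-\beta_1/4)^2\ge c/s$.

The inequality $f(\hat u)\ge f(u^0)$ also gives
\[
\sum_{i,j}\{\lambda_{ij}(\hat t_{ij})-\lambda_{ij}(0)\}\le q_1/(2s^2),
\]
and every term of this sum is nonnegative. In each cell other than $(1,1)$ we have $\lambda_{ij}(0)\le2s^{-2}$, so $\lambda_{ij}(\hat t_{ij})\le Cs^{-2}$. A binary observation satisfies $w_l\le1-P_l\le-\log P_l$. Thus the two variances in such a cell sum to at most $Cs^{-2}$, while in cell $(1,1)$ they sum to at most $1/2$.

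The two observations of a cell share a row of $Z$, so the argument for \eqref{eq:had} gives $\Delta\le Cs^2$. For odd $k$ we conclude that $m_k\ge cs^{-2}$ on $[s,2s)^2$. This box has area $s^2$, and summing over $s=1,2,4,\dots$ gives $\int m_k\,d\sigma=\infty$.
\end{proof}

\end{document}
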